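# THE BFGS METHOD WITH FIRST-MINIMIZER OR SAMPLED WOLFE STEPS HAS A STATIONARY ACCUMULATION POINT ON ANALYTIC FUNCTIONS WITH COMPACT LEVEL SETS

Claude

*Autonomous unpublished manuscript*

## Abstract

The BFGS method can fail on nonconvex functions even when each step goes to the first local minimizer along the search ray. It is shown that this cannot happen for a real analytic function with a compact level set. In any dimension, and for any positive definite initial matrix, the method either stops at a stationary point or has a stationary point of accumulation. The same holds for strong Wolfe steps which pass an additional finite test on function values. The update is never modified, skipped or restarted. For runs which stay in a compact set, the result extends to almost every polynomial perturbation of any $C^\infty$ function.

## 1. Introduction

The general theorems of [McCormick, 1980] show that, under the first or global minimizer step size rule, a limit of search directions is orthogonal to the gradient at the corresponding point of accumulation. This does not give stationarity for quasi-Newton methods, whose directions may become tangent to the level surfaces. Whether the BFGS method achieves $\liminf \|\nabla f(x_k)\| = 0$ without convexity was long a basic open question (see [Nocedal, 1992]), and counterexamples have since shown that in general it does not.

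This paper isolates the obstruction. Call a point *flat* if all derivatives of $f$ along some line through it vanish there. Let $f$ be $C^\infty$, let the iterates stay in a compact subset of its domain, and let the steps be first local minimizers or the sampled Wolfe steps of Section 2. It is proved that an infinite run has a point of accumulation which is stationary or flat. An analytic function has no flat point in a compact level set, and a generic smooth function has none at all. The main theorems are in Section 4 and these applications are in Section 5.

## 2. Step-size Procedures

The problem is to minimize $f$ on an open set $\Omega \subseteq E^n$. Throughout, $\nabla f$ is locally Lipschitz in $\Omega$, and $f = +\infty$ outside $\Omega$. Write $g_k = \nabla f(x_k)$.

The BFGS method starts from $x_0 \in \Omega$ and a symmetric positive definite matrix $H_0$. It stops if $g_k = 0$. Otherwise it takes $s_k = -H_k g_k$, chooses $t_k > 0$, and sets $x_{k+1} = x_k + s_k t_k$. With

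$$p_k = x_{k+1} - x_k, \qquad y_k = g_{k+1} - g_k, \qquad \sigma_k = p_k^T y_k ,$$

the new matrix is

$$H_{k+1} = Z_k H_k Z_k^T + p_k p_k^T/\sigma_k, \qquad Z_k = I - p_k y_k^T/\sigma_k . \tag{1}$$

A run is called *admissible* if it is infinite, its iterates lie in a compact set $X \subset \Omega$, and for some $\beta < 1$ and all $k$,

$$|g_{k+1}^T p_k| \le \beta\, |g_k^T p_k| . \tag{2}$$

Inequality (2) gives $\sigma_k > 0$, so every $H_k$ is positive definite.

Three procedures are used. Their numbering continues that of [McCormick, 1980], where SSP II takes a global minimizer on the ray and SSP III takes any local minimizer which does not increase $f$. Let $\phi(t) = f(x_k + s_k t)$ and fix $0 < \alpha < \beta < 1$.

FIRST LOCAL MINIMIZER (SSP I):

Take for $t_k$ the first local minimizer of $\phi$ met before the ray leaves $\Omega$.

STRONG WOLFE (SSP VI):

Take for $t_k$ any $t > 0$ with

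$$\phi(t) \le \phi(0) + \alpha t \phi'(0), \qquad |\phi'(t)| \le \beta |\phi'(0)| . \tag{3}$$

SAMPLED STRONG WOLFE (SSP VII):

Let $\{m_k\}$ be positive integers tending to infinity, as slowly as desired. Take for $t_k$ any $t > 0$ which satisfies (3) and

$$0 \le \phi(0) - \phi\!\left(\frac{it}{2m_k}\right) \le 2\,[\phi(0) - \phi(t)], \qquad i = 1, \ldots, m_k . \tag{4}$$

Under SSP I, $\phi$ is nonincreasing on $[0,t_k]$ and $\phi'(t_k) = 0$. Thus SSP I and SSP VII both give (2), (4) and $f(x_{k+1}) < f(x_k)$.

McCormick points out that SSP I cannot in general be carried out. In contrast, SSP VII needs only finitely many evaluations whenever the level set

$$X_0 = \{x \in \Omega \mid f(x) \le f(x_0)\}$$

is compact. To see this, recall that the usual three point bracketing search, applied to a $C^1$ function, never raises the value at the middle point and drives the derivative there to zero. It is used in two ways.

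(A) Suppose $\phi(t') > \phi(0)$. The function $\phi(t) - \alpha t \phi'(0)$ has negative slope at $0$ and is larger at $t'$ than at $0$. Repeated halving of $t'$ gives a bracket for it, and the search then finds a point of $(0,t')$ satisfying (3).

(B) Suppose $t$ satisfies (3), $0<t' < t$, and $\phi(t') < \phi(t)$. The search applied to $\phi$ from the bracket $(0,t',t)$ finds a point of $(0,t)$ with value at most $\phi(t')$ which satisfies the second inequality of (3). The first inequality is inherited from $t$.

Since $X_0$ is bounded, (A) supplies a point satisfying (3). If the left inequality of (4) fails at a sample point, apply (A) there. This at least halves $t$. If the right inequality fails, apply (B). This reduces $t$ and at least doubles $\phi(0) - \phi(t)$. The first event occurs finitely often because (3) excludes small $t$. The second cannot then repeat indefinitely because $f$ is bounded below on $X_0$.

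The earlier results are as follows. For convex functions, convergence with exact searches is due to [Powell, 1971, 1972], and with Wolfe searches to [Powell, 1976]. With exact searches the DFP and BFGS methods generate the same points [Dixon, 1972]. Without convexity, [Pu and Yu, 1990] proved for exact searches that the limit is stationary *if* the iterates converge (see [Pu, 2002] for inexact DFP), and [Powell, 2000] proved $\liminf \|g_k\| = 0$ for SSP I when $n = 2$. Convergence can also be forced by changing the update [Li and Fukushima, 2001].

In the negative direction, failure was shown for SSP III by [Powell, 1984], for Wolfe steps by [Dai, 2002], for exact searches by [Mascarenhas, 2004], and for arbitrary strong Wolfe constants by [Diao, 2026]. Two counterexamples for SSP I are closest to the present work. That of [Dai, 2013] is a polynomial with unbounded level sets. That of [Mascarenhas, 2014] has bounded level sets and Lipschitz second derivatives, and its author questions whether bounded level sets can be arranged for an analytic example. Theorem 4 shows that they cannot.

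## 3. Properties of the Update

Let $B_k = H_k^{-1}$ and define

$$\rho_k = \frac{1}{g_k^T H_k g_k}, \qquad v_k = \rho_k s_k, \qquad K_k = H_k - \frac{v_k v_k^T}{\rho_k}, \qquad \tau_k = y_k^T v_k .$$

Thus $v_k$ is the search direction scaled so that $g_k^T v_k = -1$. By (2), $\tau_k = 1 + g_{k+1}^T v_k$ lies in $[1-\beta, 2]$. Also $p_k = (\sigma_k/\tau_k) v_k$. Put

$$a_k = \sigma_k \|v_k\|^2 = \tau_k \|p_k\| \|v_k\|, \qquad T_k = 1 + \sum_{j<k} a_j .$$

Since $v_k^T B_k v_k = \rho_k$, the standard formulas for $B_{k+1}$ and its determinant become

$$B_{k+1} = B_k - \rho_k g_k g_k^T + \frac{y_k y_k^T}{\sigma_k}, \qquad \frac{\det B_{k+1}}{\det B_k} = \frac{\sigma_k}{p_k^T B_k p_k} = \frac{\tau_k^2}{\sigma_k \rho_k} . \tag{5}$$

*Lemma 1:* In an admissible run, $K_k$ is positive semidefinite, $K_k g_k = 0$, and

$$K_{k+1} + \frac{(v_{k+1} - v_k)(v_{k+1} - v_k)^T}{\rho_{k+1}} = K_k + \sigma_k v_k v_k^T . \tag{6}$$

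*Proof:* Because $H_k g_k = -v_k/\rho_k$, every vector $w$ satisfies

$$(I + w g_k^T) H_k (I + w g_k^T)^T = K_k + (v_k - w)(v_k - w)^T/\rho_k . \tag{7}$$

The choice $w = v_k$ proves the first two assertions.

Let $A = I + v_k g_{k+1}^T$. By (7) at index $k+1$, the left side of (6) equals $A H_{k+1} A^T$. Now $A v_k = \tau_k v_k$ and $Z_k = I - v_k y_k^T/\tau_k$. Hence

$$A Z_k = A - v_k y_k^T = I + v_k g_k^T, \qquad A p_k = \sigma_k v_k .$$

By (1) and (7), $A H_{k+1} A^T = K_k + \sigma_k v_k v_k^T$. Q.E.D.

*Comment:* For exact searches, recurrences of this kind and trace estimates like those of Lemma 2 go back to [Powell, 1971, 1972] and [Pu and Yu, 1990]. The comparison of trace and determinant is from [Powell, 1976]. Here (6) is used for inexact searches, and it is applied to individual earlier gradients as well as through its trace.

Below, $C$ denotes positive constants which may depend on $f$ and on the run, but not on any index.

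*Lemma 2:* In an admissible run with $\inf_k \|g_k\| > 0$,

$$k \le C T_k , \tag{8}$$

$$\sum_{j<k} \left( \rho_{j+1} + \|v_{j+1} - v_j\| \right) \le C T_k , \tag{9}$$

$$\|B_k\| \le C T_k, \qquad \|H_k\| \le C T_k^3 . \tag{10}$$

Furthermore $\sum_k \|p_k\| = \infty$.

*Proof:* Let $L$ be a Lipschitz constant of $\nabla f$ on $X$. Then $\tau_k \le L \|p_k\| \|v_k\|$, so $a_k \ge (1-\beta)^2/L$. This proves (8).

Next,

$$\|y_k\|^2/\sigma_k \le L^2 \|p_k\|^2/\sigma_k = L^2 a_k/\tau_k^2 \le C a_k .$$

Taking traces in (5) and summing gives

$$\operatorname{tr} B_k + \sum_{j<k} \rho_j \|g_j\|^2 \le C T_k .$$

This bounds $\|B_k\|$. Since $\rho_k \|g_k\|^2 \le \|B_k\|$ and the gradients are bounded away from zero, it also gives $\sum_{j \le k} \rho_j \le C T_k$.

Taking traces in (6) and summing gives

$$\operatorname{tr} K_k + \sum_{j<k} \|v_{j+1} - v_j\|^2/\rho_{j+1} \le C T_k .$$

Now (9) follows from the Cauchy-Schwarz inequality. In particular $\|v_k\| \le C T_k$, and so $\|Z_k\| \le C T_k$. Because $Z_k v_k = 0$,

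$$H_{k+1} = Z_k K_k Z_k^T + p_k p_k^T/\sigma_k ,$$

which has norm at most $C T_k^3 + C a_k$. This completes (10).

Finally,

$$T_{k+1} = T_k + \tau_k \|p_k\| \|v_k\| \le T_k (1 + C \|p_k\|) .$$

If $\sum \|p_k\|$ were finite, $\{T_k\}$ would be bounded, contrary to (8). Q.E.D.

The next lemma finds pieces of the path, of fixed length, on which each step is nearly orthogonal to *all* the preceding gradients.

*Lemma 3:* Consider an admissible run with $\inf_k \|g_k\| > 0$ and $p_k \to 0$. There are $\lambda \in (0, 1/32]$ and indices $k_0 < k_1 < \cdots$ such that each block $I_i = \{k_{i-1}, \ldots, k_i - 1\}$ satisfies

$$\lambda \le \sum_{k \in I_i} \|p_k\| \le 2\lambda . \tag{11}$$

For every large $i$, one of the blocks $I_1, \ldots, I_i$, call it $J$, has the properties below. Here $M = \max_{k \in J} \|v_k\|$ and $N$ is the number of indices in $J$.

(a) $M \ge T_{k_i}/i$, and $T_{k_i}/i \to \infty$ as $i \to \infty$.

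(b) There is a unit vector $u$ with $u^T p_k \ge \frac34 \|p_k\|$ for all $k \in J$.

(c) $|g_j^T p_k| \le 3 \|p_k\|/M$ for all $j, k \in J$ with $j \le k$.

(d) $N \le C \log T_{k_i}$.

*Proof:* Let $C_1 \ge 1$ be a constant valid in (9), and put $\lambda = 1/(32 C_1)$. Choose $k_0$ so that $\|p_k\| \le \lambda$ for $k \ge k_0$. Close each block as soon as its length reaches $\lambda$. The total length is infinite, so this gives infinitely many blocks satisfying (11). Since $p_k \to 0$, $k_i/i \to \infty$, and by (8) $T_{k_i}/i \to \infty$.

Assign to a block $I$ the weight and the cost

$$a(I) = \sum_{k \in I} a_k, \qquad e(I) = \sum_{k \in I} \left( \rho_{k+1} + \|v_{k+1} - v_k\| \right) .$$

Write $T = T_{k_i}$. The first $i$ blocks have total weight $T - T_{k_0}$ and total cost at most $C_1 T$. Those with $e(I) > 2 C_1 a(I)$ therefore have total weight at most $T/2$. For large $i$ the others have total weight at least $T/4$. Hence one block $J$ satisfies

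$$a(J) \ge T/(4i), \qquad e(J) \le 2 C_1 a(J) .$$

By (11) and $\tau_k \le 2$, $a(J) \le 4 \lambda M$. This proves (a), and it shows that

$$e(J) \le M/4 . \tag{12}$$

Let $v^*$ be one of the vectors $v_k$, $k \in J$, of norm $M$. By (12), $\|v_k - v^*\| \le M/4$ throughout $J$. With $u = v^*/M$ it follows that $u^T v_k \ge 3M/4 \ge \frac34 \|v_k\|$, which is (b). It also follows that $\|v_k\| \ge 3M/4$. Since $\sigma_k = \tau_k \|p_k\|/\|v_k\|$,

$$\sum_{k \in J} \sigma_k \le \frac{16 \lambda}{3M} \le \frac1M, \qquad \sum_{k \in J} \rho_{k+1} \le \frac M4 . \tag{13}$$

To prove (c), fix $j \in J$. Put $w_k = g_j^T v_k$, and let $\bar w$ be the largest $|w_k|$ for $k \in J$, $k \ge j$. Sum (6) from $j$ to $k-1$ and evaluate the quadratic forms at $g_j$. Because $K_j g_j = 0$ and $K_k$ is positive semidefinite,

$$\sum_{l=j}^{k-1} \frac{(w_{l+1} - w_l)^2}{\rho_{l+1}} \le \sum_{l=j}^{k-1} \sigma_l w_l^2 \le \frac{\bar w^2}{M} .$$

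By (13) and the Cauchy-Schwarz inequality, $|w_k - w_j| \le \bar w/2$. Since $w_j = -1$, this forces $\bar w \le 2$. Thus

$$|g_j^T p_k| = |w_k| \, \|p_k\|/\|v_k\| \le 3 \|p_k\|/M .$$

To prove (d), it may be assumed that $N - 1 \ge 1/(1-\beta)$. Let $J'$ be $J$ without its first index. By (13), $\sum_{k \in J'} (\sigma_k \rho_k)^{1/2} \le 1/2$. The arithmetic-geometric mean inequality and (5) give

$$\prod_{k \in J'} \frac{\det B_{k+1}}{\det B_k} \ge \left[ 2 (1-\beta)(N-1) \right]^{2(N-1)} \ge 4^{N-1} .$$

The product telescopes, and by (10) it is at most $C T^{4n}$. This proves (d). Q.E.D.

By (a), $M \to \infty$ as $i \to \infty$. The first index of $J$ therefore tends to infinity, and the longest step in $J$ tends to zero.

## 4. First Order Convergence

*Theorem 1* [Vanishing Steps]: Suppose an admissible run has $p_k \to 0$ and has no stationary point of accumulation. Then its set of accumulation points contains a nondegenerate arc $\Gamma$ such that

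$$\nabla f(x)^T (x' - x) = 0 \quad \text{for all } x, x' \in \Gamma .$$

*Proof:* By compactness $\inf \|g_k\| > 0$, so Lemma 3 applies. Parameterize by arc length the polygon formed by the steps in $J$, and restrict it to $[0, \lambda]$. By the Arzelà-Ascoli theorem, along a subsequence of values of $i$ these polygons converge uniformly to a curve $x(\theta)$, and the vectors $u$ converge. By (b) the curve is one-to-one. Since $p_k \to 0$, each of its points is a point of accumulation of $\{x_k\}$.

Summing (c) over consecutive steps and passing to the limit yields

$$\nabla f(x(\theta))^T [x(\theta'') - x(\theta')] = 0 \quad \text{for } \theta \le \theta' \le \theta'' . \tag{14}$$

Let $W(\theta')$ be the span of the gradients at the points $x(\theta)$ with $\theta \le \theta'$. These subspaces increase with $\theta'$, so they equal a fixed $W$ on some closed interval of positive length. Let $\Gamma$ be the image of that interval. The gradients on $\Gamma$ lie in $W$, and by (14) the chords of $\Gamma$ are orthogonal to $W$. Q.E.D.

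*Comment:* The arc consists of stationary points of the restriction of $f$ to an affine subspace. Such arcs do occur for analytic functions, as when a plane touches a torus along a circle. To rule out this mode of failure, part (d) of Lemma 3 is combined with the following case of the quantitative Sard theorem of [Yomdin, 1983].

*Yomdin's Theorem:* Let $\psi$ be a real $C^r$ function, $r \ge 2$, on the closed unit ball of $E^n$, with all derivatives up to order $r$ bounded by $R$. For $0 < \varepsilon \le 1$, the set

$$\{ \psi(z) \mid \|\nabla \psi(z)\| \le \varepsilon \}$$

can be covered by at most $C \varepsilon^{-n/r}$ intervals of length $\varepsilon$, where $C$ depends only on $n$, $r$ and $R$.

*Theorem 2* [Decrease of Finite Order]: Suppose an admissible run satisfies

$$f(x_k) - f(x_{k+1}) \ge c \|p_k\|^q \quad \text{for all } k , \tag{15}$$

where $c > 0$ and $q \ge 1$. Suppose $f \in C^r$ in $\Omega$ for an integer $r > nq$. Then $\liminf \|g_k\| = 0$.

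*Proof:* Assume instead that $\inf \|g_k\| > 0$. Since $f$ is bounded on $X$, (15) gives $\sum \|p_k\|^q < \infty$. Thus $p_k \to 0$ and Lemma 3 applies. It will be shown that the length of the block $J$ tends to zero, contrary to (11).

Step (i). *The block has few steps.* By (11), Hölder's inequality and (8),

$$i \lambda \le \sum_{k < k_i} \|p_k\| \le C k_i^{1 - 1/q} \le C T_{k_i}^{1 - 1/q} .$$

Hence (a) gives $T_{k_i}^{1/q} \le C M$, and (d) gives

$$N \le C \log M . \tag{16}$$

Step (ii). *Its points are nearly stationary on at most $n$ affine subspaces.* Put $\delta = M^{-1/(n+1)}$, and take $i$ so large that $\delta < \min(1, \inf \|g_k\|)$. Let $j_1$ be the first index of $J$. Given $j_1, \ldots, j_l$, let $W_l$ be the span of $g_{j_1}, \ldots, g_{j_l}$. Let $j_{l+1}$ be the next index $j \in J$, if there is one, with $\operatorname{dist}(g_j, W_l) > \delta$. At most $n$ indices are selected. They divide $J$ into consecutive parts, of which the $l$th begins at $j_l$.

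Fix $k$ in the $l$th part. Let $P$ be the orthogonal projection onto $W_l^\perp$, and put $z_k = x_k - x_{j_l}$. By construction $\|P g_k\| \le \delta$. By (c) and (11), $\|z_k\| \le 1$ and

$$|g_{j_h}^T z_k| \le 6\lambda/M \le 1/M, \qquad h = 1, \ldots, l .$$

Express $g_{j_1}, \ldots, g_{j_l}$ in their Gram-Schmidt basis. The coefficient matrix is triangular, with bounded entries and with diagonal entries exceeding $\delta$. Its inverse has norm at most $C \delta^{-n}$. Therefore

$$\|(I - P) z_k\| \le C \delta^{-n}/M = C \delta .$$

Fix once and for all a compactly supported $F \in C^r(E^n)$ which agrees with $f$ near $X$. Define $\psi_l(z) = F(x_{j_l} + P z)$. Its derivatives up to order $r$ have a bound independent of $i$ and $l$. The point $x_{j_l} + P z_k$ is within $C \delta$ of $x_k$, so for a constant $C_2$,

$$|\psi_l(z_k) - f(x_k)| \le C_2 \delta, \qquad \|\nabla \psi_l(z_k)\| \le C_2 \delta . \tag{17}$$

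Step (iii). *The block is short.* Let $C_2 \delta \le \varepsilon \le 1$. By (17) and Yomdin's theorem applied to each $\psi_l$, the values $f(x_k)$, $k \in J$, can be covered by $C \varepsilon^{-n/r}$ intervals of length $\varepsilon$.

Consider the indices $k \in J$ with $f(x_k) - f(x_{k+1}) > \varepsilon$. Since $\{f(x_k)\}$ decreases, their values $f(x_k)$ are more than $\varepsilon$ apart. There are therefore at most $C \varepsilon^{-n/r}$ of them.

Put

$$\nu = nq/r < 1, \qquad h_0 = (C_2 \delta/c)^{1/q}, \qquad \eta = \max_{k \in J} \|p_k\| .$$

For large $i$ and $h_0 \le h \le \eta$, take $\varepsilon = c h^q$. By (15), at most $C h^{-\nu}$ steps in $J$ are longer than $h$. Grouping the steps longer than $h_0$ into the ranges $(2^j h_0, 2^{j+1} h_0]$ gives

$$\sum_{k \in J} \|p_k\| \le N h_0 + C \sum_{j \ge 0:\; 2^j h_0 < \eta} (2^j h_0)^{1 - \nu} \le N h_0 + C \eta^{1 - \nu} .$$

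As $i \to \infty$, $\eta \to 0$, and by (16)

$$N h_0 \le C M^{-1/(q(n+1))} \log M \to 0 .$$

This contradicts (11). Q.E.D.

The exponent $q$ may be arbitrarily large when $f \in C^\infty$, and this is what allows (15) to be obtained from a step size procedure. Write $\partial_u^j f(x)$ for the $j$th derivative of $f(x + ut)$ at $t = 0$. Then $x$ is *flat* if there is a unit vector $u$ with $\partial_u^j f(x) = 0$ for every $j \ge 1$.

*Theorem 3* [Convergence of SSP I and SSP VII]: Let $f \in C^\infty$ in $\Omega$. Suppose the BFGS method with SSP I or SSP VII generates an infinite sequence in a compact set $X \subset \Omega$, and no point of accumulation is flat. Then $p_k \to 0$ and some point of accumulation is stationary. If some point of accumulation is a strict local minimizer, the whole sequence converges to it.

*Proof:* The run is admissible. It will be shown that (15) holds.

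Let $S$ be the compact set of accumulation points. For each $x \in S$ and unit vector $u$, some $\partial_u^j f(x)$ is nonzero. By continuity and compactness there are an integer $q$ and numbers $c_0 > 0$, $0 < r_0 \le 1$ with the following property. For every large $k$ and every unit vector $u$, there is a $j \le q$ such that

$$|\partial_u^j f(x)| \ge c_0 \quad \text{whenever } \|x - x_k\| \le r_0 .$$

Choose an integer $\bar m \ge q$ with $q \operatorname{diam}(X)/\bar m \le r_0$. Take $k$ large, so that also $m_k \ge \bar m$. Let $u = p_k/\|p_k\|$, let $j$ be as above, and put

$$h = \left\lfloor \frac{m_k}{\bar m} \right\rfloor \frac{\|p_k\|}{2 m_k}, \qquad \text{so that} \qquad \frac{\|p_k\|}{4 \bar m} \le h \le \frac{\|p_k\|}{2 \bar m} \le 1 .$$

(For SSP I, use $m_k = \bar m$.) The points $x_k + u l h$, $l = 1, \ldots, j$, are among those sampled in (4), and they lie within $r_0$ of $x_k$.

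Consider the $j$th forward difference of $f(x_k + ut)$ at $t = 0$ with spacing $h$. By the mean value theorem for differences, its absolute value is at least $c_0 h^j \ge c_0 h^q$. By (4) it is at most $2^{j+1} [f(x_k) - f(x_{k+1})]$. Hence (15) holds for all large $k$. Every step strictly decreases $f$, so it holds for all $k$ after $c$ is reduced.

It follows that $p_k \to 0$, and Theorem 2 gives a stationary point in $S$. Since $p_k \to 0$, the set $S$ is connected. Since $f$ is constant on $S$, a strict local minimizer belonging to $S$ is isolated in $S$, and so it is the only point of $S$. Q.E.D.

## 5. Applications

*Theorem 4* [Analytic Functions]: Let $f$ be real analytic in $\Omega$, and let the level set $X_0$ be compact. For any positive definite $H_0$, the BFGS method with SSP I or SSP VII is well defined, and either it stops at a stationary point or

$$\liminf_{k \to \infty} \|\nabla f(x_k)\| = 0 .$$

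The same is true of the DFP method with SSP I.

*Proof:* The existence of steps for SSP VII was shown in Section 2. For SSP I, compactness of $X_0$ gives a minimizer of $\phi$ before the ray leaves $\Omega$. The nonzero analytic function $\phi'$ has finitely many zeros up to that point, so a first local minimizer exists.

The iterates lie in $X_0$. Suppose $x \in X_0$ were flat in the direction $u$. By analyticity, $f$ would be constant on the component of $\{x + ut \mid t \in E^1\} \cap \Omega$ containing $x$. That component would lie in $X_0$. But it is either unbounded or has an endpoint outside $\Omega$, and both are impossible because $X_0$ is a compact subset of $\Omega$. Thus Theorem 3 applies.

The statement for DFP follows because, with SSP I and the same $x_0$ and $H_0$, the two methods generate the same points [Dixon, 1972]. Q.E.D.

*Comment:* The theorem covers every coercive polynomial. If in addition all stationary points in $X_0$ are global minimizers, it shows that $f(x_k)$ tends to the minimum value. By [Dai, 2013], compactness of the level set cannot be replaced by boundedness of the iterates. By [Mascarenhas, 2014], analyticity cannot be replaced by Lipschitz continuity of the second derivatives.

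The next theorem shows that any $C^\infty$ example of failure with SSP I, with iterates in a compact set, is destroyed by an arbitrarily small perturbation.

*Theorem 5* [Generic Functions]: Let $f \in C^\infty$ in $\Omega$, and let $Q$ be the space of polynomials of degree at most $2n$. For Lebesgue almost every $\pi \in Q$ the following holds, simultaneously for all $x_0$ and $H_0$. Every infinite BFGS run on $f + \pi$ which uses SSP I or SSP VII and stays in a compact subset of $\Omega$ has a stationary point of accumulation. Either the run converges to a local minimizer with positive definite Hessian, or it accumulates at a stationary point with indefinite Hessian.

*Proof:* Consider the smooth map

$$(x, u, \pi) \mapsto \left( \partial_u^j (f + \pi)(x) \right)_{j = 1, \ldots, 2n} ,$$

where $x \in \Omega$, $\|u\| = 1$ and $\pi \in Q$. Its derivative with respect to $\pi$ is onto, because the polynomial $z \mapsto [u^T (z - x)]^j/j!$ is sent to the $j$th unit vector. Its zero set is therefore empty or a manifold of dimension

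$$(2n - 1) + \dim Q - 2n = \dim Q - 1 .$$

The projection of this set into $Q$ has measure zero. For every other $\pi$, the function $f + \pi$ has no flat point, and Theorem 3 applies.

By Sard's theorem applied to the linear term of $\pi$, and Fubini's theorem, the stationary points of $f + \pi$ have nonsingular Hessians for almost every $\pi$. A point of accumulation is not a local maximizer, since the function values decrease strictly to their limit. The Hessian at a stationary point of accumulation is thus positive definite or indefinite. In the first case Theorem 3 gives convergence. Q.E.D.

The last application concerns ordinary strong Wolfe steps. It needs neither the test (4) nor higher derivatives. Recall that $f$ is *strictly pseudoconvex* if $x' \ne x$ and $\nabla f(x)^T (x' - x) \ge 0$ imply $f(x') > f(x)$.

*Theorem 6* [Convergence of SSP VI]: Let $\nabla f$ be locally Lipschitz. Suppose the BFGS method with SSP VI generates an infinite sequence in a compact subset of $\Omega$. If no point of accumulation is stationary, there are two distinct points of accumulation $x, x'$ with

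$$f(x) = f(x'), \qquad \nabla f(x)^T (x' - x) = \nabla f(x')^T (x' - x) = 0 . \tag{18}$$

In particular, if the sequence converges, its limit is stationary. If $f$ is strictly pseudoconvex, the sequence converges to the unique minimizer.

*Proof:* The run is admissible, and all points of accumulation have the same function value. Suppose none is stationary.

Case (i). $p_k \to 0$. Any two points of the arc in Theorem 1 satisfy (18).

Case (ii). Along a subsequence, $x_k \to x$ and $x_{k+1} \to x' \ne x$. The first inequality of (3) makes $\sum |g_k^T p_k|$ finite, so $g_k^T p_k \to 0$. By (2), $g_{k+1}^T p_k \to 0$ as well. The limit is (18).

A convergent sequence does not have two points of accumulation, and strict pseudoconvexity excludes (18). In either situation there is therefore a stationary point of accumulation $\bar x$. In the second, $f(x) > f(\bar x)$ for every $x \ne \bar x$, so there is no other point of accumulation. Q.E.D.

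Several questions are left open. Theorems 3 and 4 give one stationary point of accumulation, and it is not proved that all of them are stationary. No second order property or rate of convergence is obtained in general. Nothing is asserted for SSP II, or for Wolfe steps which violate the two-sided inequality (2).
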